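# The least institutional budget for full cooperation under optional participation in several ventures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Institutions can promote cooperation by rewards or by penalties. Sasaki (2013, arXiv:1302.6742) studied an optional public good game with group size $n$ and contribution cost $c$, and found that the per capita incentive needed for full cooperation is $c/n$ under penalties but $c$ under rewards. We determine how far these thresholds can be lowered in the replicator dynamics. We allow all anonymous, time-dependent allocations of the budget, a choice among $K$ identical ventures, and rewards for cooperators who find no partner. For every $n$ and $K$, we find the exact critical budget for full cooperation in time average, starting from any state in which all strategies are present. The threshold for penalties alone cannot be lowered, and neither can the threshold for rewards with one venture. With $K\ge1+c/a$ ventures, however, where $a>0$ is the net payoff of mutual cooperation, the reward threshold is $\min\{c,a/n\}$. For $a<c$, this is below the penalty threshold. For two ventures, $n\ge3$, and a reward budget between $c/n$ and $a/n$, we also give a fixed rule that works on an open set of initial states. Its average outlay tends to zero, and its level of cooperation approaches one as the budget approaches $a/n$.

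**Keywords** evolutionary game theory · public good games · optional participation · rewards · punishment · heteroclinic cycles

## 1 Introduction

Joint enterprises are vulnerable to members who take the benefits without contributing [1]. Two familiar remedies are to let individuals stay out [2] and to have an institution reward contributors or fine freeloaders.

Sasaki *et al.* [3] combined these remedies, and Sasaki [4] classified the resulting replicator dynamics. In that model, an incentive fund proportional to the number of participants is divided equally among the cooperators, as a reward, or among the defectors, as a penalty. Once the per capita penalty exceeds $c/n$, a population of defectors withdraws from the venture, and small perturbations eventually bring it back as a population of cooperators. Rewards gain little from the option to withdraw, and their threshold for full cooperation remains $c$.

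Later studies optimized incentives by switching between rewards and penalties [5], by optimal control [6], and in finite populations [7,8]. They concern a single, compulsory game. In general games, vanishing average payments can steer players to a pure Nash equilibrium [9,10]. Full cooperation is not such an equilibrium, and holding a population at rest there by rewards costs at least $c$ per player.

A different approach lets cooperators move away from defectors. It appears in models of secret handshakes [11], in experiments on mobility between groups [12], and in the "chromodynamics" of tags [13,14]. Among these, the closest to our study is Traulsen and Nowak [14], who relate the success of cooperation in a finite population to the number of tags. Choice between groups also helps in coordination games [15], and choice between two public goods can produce cycles [16]. More generally, cycling replicator dynamics can outperform every Nash equilibrium [17]. We combine the idea of flight with that of a refund bonus, which is paid to those who pledge to a project that fails to start [18,19].

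Here we determine the least budget with which an institution can obtain full cooperation in time average when there are $K$ ventures. The lower bound covers every anonymous policy, and the matching construction works from every interior initial state. With enough ventures, a reward budget of order $1/n$ suffices. This requires both a choice of ventures and rewards for players who find no partner; without either, the threshold cannot fall below $c$. We then show that, for two sufficiently profitable ventures and suitable initial states, a fixed rule comes close to full cooperation just below the critical budget.

## 2 Model

### 2.1 Ventures and incentives

Samples of $n\ge2$ players are drawn at random from an infinite, well-mixed population. Each player stays out or chooses one of $K\ge1$ ventures. A venture chosen by at least two players in the sample runs the game of [4]. Each member pays a fee $\sigma>0$. Each cooperator also pays $c>0$, which produces a benefit $rc$ divided among the other members. We assume that mutual cooperation is profitable:

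$$a=(r-1)c-\sigma>0. \tag{1}$$

A player who is the only one to choose a venture is called *lone*. Before incentives, lone players and non-participants have payoff 0.

The strategies are $\mathrm C_j$ (cooperate in venture $j$), $\mathrm D_j$ (defect in venture $j$), and $\mathrm N$ (stay out), with frequencies $x_j$, $y_j$, and $z$. The same symbols denote the vertices of the state space. A state is *interior* if all frequencies are positive.

Let $m$ be the number of players in a sample who choose some venture. A *rule* specifies, for each composition of the sample, a nonnegative reward for each player and a nonnegative fine for each defector whose game takes place. Rules are anonymous: players in a sample who use the same strategy are treated equally. In every sample, the rewards total at most $m\delta$ and the fines total at most $m\gamma$. We call $\delta\ge0$ and $\gamma\ge0$ the reward and penalty budgets. Unspent funds are not carried over.

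A *policy* is a measurable choice of a rule at each time. It may depend on the initial state, so this definition includes feedback from the state or its history. Both schemes of [4] are constant policies with $K=1$. Unlike [4], we permit rewards for lone players, and the institution can recognize a lone cooperator. One may think of contributions as being pledged in advance and returned if no game occurs.

### 2.2 Pay-offs

Put $w_j=x_j+y_j$, $f_j=x_j/w_j$, and $p(w)=1-(1-w)^{n-1}$. A player in venture $j$ finds a partner with probability $p(w_j)$, and each partner is a cooperator with probability $f_j$. The expected payoffs without incentives are therefore

$$P^{\rm o}_{\mathrm D_j}=p(w_j)(rcf_j-\sigma),\qquad P^{\rm o}_{\mathrm C_j}=P^{\rm o}_{\mathrm D_j}-c\,p(w_j),\qquad P^{\rm o}_{\mathrm N}=0. \tag{2}$$

Let $P_s$ be the expected payoff of strategy $s$ including incentives, $\xi_s$ its frequency, and $\bar P$ the population average. The replicator dynamics [20] are

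$$\dot\xi_s=\xi_s(P_s-\bar P). \tag{3}$$

All payoffs are polynomials in the state. For given budgets, they are bounded and Lipschitz continuous, uniformly over all rules.

The *level of cooperation* is the probability that a random player actually contributes,

$$\ell=\sum_j x_j\,p(w_j). \tag{4}$$

The *outlay* $b\le\delta$ is the expected reward paid to a random player. We write $\langle\cdot\rangle_t$ for the time average over $[0,t]$. A policy gives *full cooperation* if $\langle\ell\rangle_t\to1$.

## 3 Results

### 3.1 The critical budget

Define

$$c'=\max\{c-n\gamma,0\},\qquad g=\max\Big\{a,\frac{a+c'}{K}\Big\},\qquad \delta_K=\min\Big\{c',\ \max\Big\{g-a,\frac gn\Big\}\Big\}. \tag{5}$$

**Result 1.** *Let $n\ge2$, $K\ge1$, and $a>0$.*

*(a) If $\delta<\delta_K$, there is an $\varepsilon>0$, depending only on the parameters, such that $\limsup_t\langle\ell\rangle_t\le1-\varepsilon$ for every policy and every interior initial state.*

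*(b) If $\delta>\delta_K$, then for every interior initial state some policy gives full cooperation. It rewards only cooperators, and the frequencies of defectors and non-participants tend to zero.*

*(c) Full cooperation from an interior state requires $\liminf_t\langle b\rangle_t\ge g-a$. If $K\ge2$ and $\delta>\max\{g-a,g/n\}$, the policy in (b) can be chosen with $\lim_t\langle b\rangle_t$ arbitrarily close to $g-a$. If also $(K-1)a>c'$, it can be chosen with $\langle b\rangle_t\to0$.*

For rewards alone ($\gamma=0$), this gives the following classification.

1. For $K=1$, we have $\delta_K=c$. No policy improves on the reward threshold of [4].
2. For $1<K<1+c/a$, we have $\delta_K=\max\{(c-(K-1)a)/K,\ (a+c)/(Kn)\}$. Full cooperation requires a positive average outlay.
3. For $K\ge1+c/a$, we have $\delta_K=\min\{c,a/n\}$. If $K>1+c/a$ and $\delta>a/n$, the average outlay can tend to zero.

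For penalties alone ($\delta=0$), part (a) excludes full cooperation whenever $\gamma<c/n$, for every $K$. If $\gamma\ge c/n$, any positive reward budget gives full cooperation without the help of random perturbations.

We prove Result 1 in Sects. 3.2–3.4.

### 3.2 Failure below the critical budget

We first prove the lower bounds. At each time, call the venture with the largest $x_j$ the *leader*, breaking ties by index, and put $u=1-\max_jx_j$. At most one venture has $w_i>1/2$. Hence

$$1-\ell=z+\sum_iy_i+\sum_ix_i(1-w_i)^{n-1}\ge2^{1-n}u. \tag{6}$$

Suppose that $c'>0$, as is the case whenever $\delta<\delta_K$. At the vertex $\mathrm C_j$, every rule satisfies

$$a\le P_{\mathrm C_j}=\bar P\le a+\delta,\qquad P_{\mathrm D_j}\ge a+c',\qquad P_{\mathrm D_i}\ge0,\qquad P_{\mathrm C_i}\le n\delta\quad(i\ne j). \tag{7}$$

At any state with leader $j$, these relations hold up to an error $O(u)$, uniformly over all rules.

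Put $\Lambda(t)=\int_0^t\bar P$, $X_j=x_je^{\Lambda}$, and $Y_j=y_je^{\Lambda}$. The logarithmic derivatives of $X_j$ and $Y_j$ are $P_{\mathrm C_j}$ and $P_{\mathrm D_j}$. Fix a horizon $T$ and let

$$E=E_0+E_1\int_0^Tu\,dt.$$

Here $E_1$ is a sufficiently large constant depending only on the parameters, and $E_0$ depends also on the initial state. Let $T_j(t)$ be the time in $[0,t]$ during which $j$ leads. Integrating Eq. (7) gives, for $t\le T$,

$$at-E\le\Lambda(t)\le(a+\delta)t+E,\qquad \Lambda(t)\ge\log Y_j(t)\ge(a+c')T_j(t)-E. \tag{8}$$

The inequality $\Lambda\ge\log Y_j$ is the usual no-regret property of the replicator dynamics [21]. Some $j$ has $T_j(t)\ge t/K$, so

$$\Lambda(t)\ge gt-E. \tag{9}$$

We next consider what a change of leader requires. For $K\ge2$, let $X^{(1)}$ and $X^{(2)}$ be the largest and second largest of the $X_j$. The functions $\log X_j$ are Lipschitz, and at almost every time any two that are equal have equal derivatives. Thus, almost everywhere, $\log X^{(1)}$ has the derivative belonging to the leader, and $\log X^{(2)}$ has the derivative belonging to some other venture. By Eq. (7),

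$$\log X^{(1)}(t)\ge\Lambda(t)-E,\qquad \log X^{(2)}(t)\le n\delta t+E. \tag{10}$$

Let $\tau$ be the last time in $[0,T]$ at which $X^{(1)}=X^{(2)}$. Put $\tau=0$ if there is no such time or if $K=1$. Equations (9) and (10) give

$$(g-n\delta)\tau\le3E. \tag{11}$$

A single venture leads throughout $(\tau,T]$, so Eq. (8) gives

$$(c'-\delta)T\le(a+c')\tau+2E. \tag{12}$$

Now let $\delta<\delta_K$. Then $\delta<c'$, and either $\delta<g-a$ or $n\delta<g$. In the first case, Eqs. (8) and (9) give $(g-a-\delta)T\le2E$. In the second case, Eqs. (11) and (12) give

$$(c'-\delta)T\le\Big(2+\frac{3(a+c')}{g-n\delta}\Big)E. \tag{13}$$

In both cases, $E/T$ is bounded below for all $T$ by a positive constant depending only on the parameters. The same is then true of $\liminf_T\langle u\rangle_T$. Together with Eq. (6), this proves (a).

For the lower bound in (c), we may assume $c'>0$, since otherwise $g=a$. The average payoff before incentives is $\sum_jp(w_j)(ax_j-\sigma y_j)\le a$, so $\bar P\le a+b$. Under full cooperation $E=o(T)$, and Eq. (9) yields $\liminf_T\langle b\rangle_T\ge g-a$.

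If lone players cannot be rewarded, the term $n\delta$ in Eqs. (7), (10), (11), and (13) is replaced by 0. Full cooperation is then impossible for every $\delta<c'$, however many ventures there are.

### 3.3 Restart from non-participation

We now show that any positive reward budget can make defectors arbitrarily rare. Let G be the state with $x_1=\dots=x_K=1/K$.

**Restart property.** *Let $\delta>0$, and let $V$ be an open neighborhood of $\mathrm G$ or of $\mathrm C_1$. There is a state $\omega\in V$, with all $y_j=0$ and all $x_j,z>0$, such that from every interior state some policy brings the population arbitrarily close to $\omega$ in finite time. The policy uses only rewards for lone cooperators.*

Non-participants will receive nothing, so $ze^\Lambda$ is constant. We may therefore rescale so that $X_j=x_j/z$ and $Y_j=y_j/z$. The policy has three stages.

First, the institution does nothing. By Eq. (2), $\log(X_j/Y_j)$ has derivative $-c\,p(w_j)$. If $\int_0^\infty p(w_j)\,dt=\infty$, then $f_j\to0$. Both payoffs in venture $j$ are then eventually at most $-\sigma p(w_j)/2$, and so $X_j,Y_j\to0$. If the integral is finite, $X_j$ and $Y_j$ have positive finite limits. It follows that $1/z=1+\sum_j(X_j+Y_j)$ is bounded. In the second case, $w_j=z(X_j+Y_j)$ would thus stay away from 0, contradicting the finiteness of the integral. Hence $f_j,X_j,Y_j\to0$ for every $j$.

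Second, the institution raises the cooperators. Choose $q>0$ so small that $|P^{\rm o}_{\mathrm C_j}|\le\delta/4$ and $z^{n-1}\ge3/4$ whenever all $X_i,Y_i\le q$. In this region, paying

$$\frac{\delta/2-P^{\rm o}_{\mathrm C_j}}{z^{n-1}}\in[0,\delta] \tag{14}$$

to a $\mathrm C_j$ player whose $n-1$ co-players all stay out respects the budget and makes $P_{\mathrm C_j}=\delta/2$.

Fix targets $q_j\in(0,q]$ and a small $\varepsilon_0<\min_jq_j$. End the first stage at a time $t_0$ when all $f_j<\sigma/(rc)$ and all $X_j,Y_j\le\varepsilon_0$. Put $R_j(t)=q_je^{\delta(t-t_1)/2}$, with $t_1$ so large that $R_j(t_0)\le X_j(t_0)$ for all $j$. Leave venture $j$ unrewarded until $X_j$ meets $R_j$. Until then $f_j$, $X_j$, and $Y_j$ decrease, so the meeting occurs before $t_1$. Afterwards, use Eq. (14), which keeps $X_j=R_j$. During this period,

$$P_{\mathrm D_j}\le(a+c)p(w_j)f_j\le(a+c)(n-1)R_j.$$

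Thus $Y_j\le\varepsilon_0\exp[2(a+c)(n-1)q/\delta]$ on $[t_0,t_1]$. For small $\varepsilon_0$, the orbit remains in the required region. At time $t_1$, we have $X_j=q_j$, and all $Y_j$ are as small as we wish.

Third, the institution again does nothing. Consider the orbit starting at $X_j=q_j$, $Y_j=0$, along which $\log X_j$ has derivative $a\,p(x_j)$. If all $q_j=q$, it converges to G by symmetry. If $q_1=q$ and $q_i=q/2$ for $i\ne1$, then $X_1$ and $X_1/X_i$ increase, so $x_1$ stays away from 0. Their logarithmic derivatives are at least $a\,p(x_1)$ and $a[p(x_1)-p(x_1/2)]$, respectively, so the orbit converges to $\mathrm C_1$. Choose $\omega\in V$ on the appropriate orbit. Continuous dependence on initial conditions proves the restart property.

This already proves (b) when $\delta>c'$. Pay $\delta$ to each player in a sample consisting entirely of $\mathrm C_1$, and impose a fine of $n\gamma$ on a $\mathrm D_1$ player whose co-players all use $\mathrm C_1$. Under this rule, $\mathrm C_1$ is a strict Nash equilibrium and hence a sink. The restart leads into its basin of attraction.

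### 3.4 Rotation among ventures

It remains to treat $K\ge2$ and $\delta>\max\{g-a,g/n\}$. Choose $h$ such that

$$a\le h<\min\{a+\delta,n\delta\},\qquad Kh>a+c'. \tag{15}$$

Every $h$ slightly above $g$ is admissible, and so is $h=a$ if $(K-1)a>c'$. Put $\kappa=\frac12\min\{\delta,h,n\delta-h\}$ and $\zeta=z+\sum_iy_i$. We use two kinds of rules.

The *handover rule* for $j$ divides the whole fund $m\delta$ among the $\mathrm C_j$ players in the sample. When $\zeta=0$, such a player obtains $n\delta$ if lone and at least $a+\delta$ otherwise. Other cooperators obtain at most $a$. By continuity, for all sufficiently small $\zeta$,

$$P_{\mathrm C_j}-P_{\mathrm C_i}\ge\kappa\qquad(i\ne j). \tag{16}$$

The *holding rule* for $j$ affects only a player whose $n-1$ co-players all use $\mathrm C_j$. This player receives $h-a$ for using $\mathrm C_j$, receives $\beta_i\in[0,n\delta]$ for using $\mathrm C_i$ with $i\ne j$, and is fined $c-c'$ for using $\mathrm D_j$. These cases occur in different samples, so both budgets are respected. At the vertex $\mathrm C_j$,

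$$\bar P=P_{\mathrm C_j}=h,\qquad P_{\mathrm C_i}=\beta_i,\qquad P_{\mathrm D_j}=a+c',\qquad P_{\mathrm D_i}=P_{\mathrm N}=0. \tag{17}$$

The payment $\beta_i$ adds $\beta_ix_j^{n-1}$ to $P_{\mathrm C_i}$ and affects no other strategy's payoff. At the vertex, $P_{\mathrm C_i}-P_{\mathrm C_j}$ ranges over an interval containing $[-2\kappa,2\kappa]$. In a fixed neighborhood of $\mathrm C_j$, we can therefore set this difference to either 0 or $\kappa$, separately for each $i$.

The policy runs in rounds $k=k_0,k_0+1,\dots$, where $k_0$ is large. Round $k$ lasts $k$ time units and belongs to the venture $j\equiv k\pmod K$. Assume that all ratios between cooperator frequencies are at most $k$ at its start. Assume also, for now, that $\zeta\le1/k$ throughout the round. The constants below do not depend on $k_0$.

1. Apply the handover rule until $x_i/x_j\le1/k$ for all $i\ne j$. By Eq. (16), this takes at most $(2/\kappa)\log k$ time units. Because payoffs are bounded, all these ratios are then at least $k^{-O(1)}$.
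2. Apply the holding rule for the rest of the round. Raise each $x_i/x_j$ at logarithmic rate $\kappa$ until it equals $1/k$, and then keep it constant. This is feasible because $1-x_j\le K/k$. All ratios reach $1/k$ within time $O(\log k)$.

The assumption on the ratios thus holds again in the next round. Moreover, the handover lasts $O(\log k)$, and

$$\int_{\text{round }k}(1-x_j)\,dt=O(\log k). \tag{18}$$

By Eqs. (17) and (18), the round changes $\log y_j$ by $(a+c'-h)k+O(\log k)$. It changes $\log z$ and every other $\log y_i$ by $-hk+O(\log k)$. Consider a block of $K$ consecutive rounds starting with round $k$. Each venture has one round in the block, so each of these logarithms changes by at most

$$-(Kh-a-c')k+O(\log k)\le-\nu k,\qquad \nu=\tfrac12(Kh-a-c')>0. \tag{19}$$

We now justify the assumption on $\zeta$. Because payoffs are bounded, there is a constant $M$ such that no logarithm of a frequency rises by more than $Mk$ within the block. Suppose that $z$ and all $y_i$ are at most $e^{-(M+1)k}$ at its start. Then $\zeta\le(K+1)e^{-k}<1/(k+K)$ throughout the block. If $\nu k_0\ge(M+1)K$, Eq. (19) shows that these frequencies are at most $e^{-(M+1)(k+K)}$ at its end. The argument therefore continues by induction. The restart property, applied to a small neighborhood of G, supplies the conditions for the first block.

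Hence $\zeta\to0$. There are $O(\sqrt t)$ rounds before time $t$, so Eq. (18) gives

$$\langle\ell\rangle_t=1-O(t^{-1/2}\log t),\qquad \langle b\rangle_t=h-a+O(t^{-1/2}\log t).$$

This completes the proof of Result 1.

### 3.5 A fixed rule for two ventures

The preceding policy monitors the population and changes over time. With two ventures, the defectors themselves can drive the rotation. Consider the *lone-cooperator rule*: divide the fund $m\delta$ equally among the lone cooperators in the sample, and pay nothing if there are none. There are no fines.

**Result 2.** *Let $K=2$, $n\ge3$, and $c/n<\delta<a/n$. Put $\theta=n\delta$ and $\eta=a-\theta$, and let $\rho_*$ be the smaller root of*

$$[(\theta+\sigma)\rho-\eta](a-\sigma\rho)=c^2\rho. \tag{20}$$

*Under the lone-cooperator rule, there is a nonempty open set of interior initial states for which*

$$\liminf_{t\to\infty}\langle\ell\rangle_t=\frac1{1+\rho_*}>1-\frac{a-n\delta}{(r-2)c},\qquad \int_0^tb=O(\log t). \tag{21}$$

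*This set can be reached from every interior state by a restart of finite duration with the same budget.*

Write $\{i,j\}=\{1,2\}$. The growth rates $P_s-\bar P$ of rare strategies at the vertices are as follows.

| Vertex | $\mathrm C_j$ | $\mathrm D_j$ | $\mathrm C_i$ | $\mathrm D_i$ and $\mathrm N$ |
|---|---|---|---|---|
| $\mathrm C_j$ | | $c$ | $-\eta$ | $-a$ |
| $\mathrm D_j$ | $-c$ | | $\theta+\sigma$ | $\sigma$ |

On the $\mathrm C_j\mathrm D_j$-edge, defectors have advantage $c$. On the $\mathrm D_j\mathrm C_i$-edge, $P_{\mathrm C_i}\ge\theta>0\ge P_{\mathrm D_j}$. There is thus a heteroclinic cycle

$$\mathrm C_1\to\mathrm D_1\to\mathrm C_2\to\mathrm D_2\to\mathrm C_1.$$

We analyze it by the standard method of estimating the time spent near each vertex [20,22]. To cover the next subsection as well, we include mutation at rate $\mu\ge0$ to each other strategy:

$$\dot\xi_s=\xi_s(P_s-\bar P)+\mu(1-5\xi_s). \tag{22}$$

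Put $L=\log(1/\mu)$, with $L=\infty$ for $\mu=0$. The *depth* of strategy $s$ is $-\log\xi_s$. The *box* of a vertex is the set where the other four frequencies are at most a fixed small $\varepsilon_1$. The following is proved in Appendix A.

**Passage estimate.** *Let $\mu\ge0$ be sufficiently small; if $\mu>0$, consider only times $t\ge1$. Suppose that the orbit is in the box of $\mathrm C_j$, with $\mathrm D_j$ at depth $A$ and $\mathrm C_i$ at depth $B$. Put*

$$T=\frac Ac,\qquad S=\frac{\min\{L,B+\eta T\}}{\theta+\sigma},\qquad A'=\min\{L,aT\}-\sigma S. \tag{23}$$

*If $T$ and $A'$ exceed a sufficiently large constant, the orbit passes to the box of $\mathrm C_i$ in time $T+S+O(1)$. At the end, $\mathrm C_j$ has depth $cS+O(1)$, and $\mathrm D_i$ has depth at least $A'-O(1)$. The latter depth is $A'+O(1)$ if this passage directly follows another.*

*Over the passage, the integrals of $b$ and $|\ell-\chi|$ are $O(1)$, where $\chi=1$ for the first $T$ time units and $\chi=0$ afterwards. All constants are independent of $A$, $B$, and $\mu$.*

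Now let $\mu=0$, and put

$$\rho_0=\frac{\eta}{\theta+\sigma-c},\qquad \psi=\frac{a-\sigma\rho_0}{c}=1+\frac{(\theta-c)(a+\sigma-c)}{c(\theta+\sigma-c)}. \tag{24}$$

The assumption $\delta>c/n$ gives $\psi>1$. Fix $\psi_1\in(1,\psi)$, and suppose that $A>A_0$ and $B<\rho_0A$, with $A_0$ large. Then $S\le\rho_0T$ and $A'\ge\psi A$, so the passage estimate applies. The next values satisfy

$$A_{\rm new}\ge\psi A-O(1)>\psi_1A,\qquad B_{\rm new}\le\rho_0A+O(1)<\rho_0A_{\rm new}.$$

The passages therefore continue forever, and their lengths grow at least geometrically. Only $O(\log t)$ of them begin before time $t$, which proves the bound on the outlay.

The conditions $A>A_0$ and $B<\rho_0A$ define a nonempty open set inside the box of $\mathrm C_1$. If $\omega$ is given by the restart property for a neighborhood inside this box, every interior state close enough to $\omega$ belongs to the set. Indeed, as the state approaches $\omega$, $A$ tends to infinity while $B$ stays bounded.

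Let $T_k$ and $S_k$ belong to the $k$th passage, and put $\rho_k=S_k/T_k\in[0,\rho_0]$ for $k\ge1$. For $k\ge2$,

$$cT_{k+1}=aT_k-\sigma S_k+O(1),\qquad (\theta+\sigma)S_{k+1}=cS_k+\eta T_{k+1}+O(1).$$

Hence $\rho_{k+1}=F(\rho_k)+o(1)$, where

$$F(\rho)=\frac1{\theta+\sigma}\Big(\eta+\frac{c^2\rho}{a-\sigma\rho}\Big).$$

On $[0,\rho_0]$, $F$ is increasing and convex, with $F(0)>0$ and $F(\rho_0)<\rho_0$. It has a unique fixed point there, namely $\rho_*$, and $F(\rho)-\rho$ changes from positive to negative at this point. The relations $\limsup\rho_k\le F(\limsup\rho_k)$ and $\liminf\rho_k\ge F(\liminf\rho_k)$ now give $\rho_k\to\rho_*$.

The running average of $\chi$ has its local minima at the ends of passages, where it equals $\sum T_k/\sum(T_k+S_k)+o(1)$. Also $\langle\ell-\chi\rangle_t\to0$. Therefore

$$\liminf_t\langle\ell\rangle_t=\frac1{1+\rho_*}>\frac1{1+\rho_0}=1-\frac{\eta}{(r-2)c},$$

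which proves Result 2.

If $c<a<nc$ and $\gamma=0$, the critical budget for two ventures is $a/n$. By Eq. (13), every policy then falls short of full cooperation by at least a constant times $a-n\delta$ as $\delta$ increases to $a/n$. The shortfall of the fixed rule thus has the best possible order.

### 3.6 Rare mutations

Along the orbits of Result 2, some frequencies become arbitrarily small. Under one further condition, the effect persists when mutation keeps them bounded away from zero. It then also arises from a population of defectors, without a restart.

**Result 3.** *In the setting of Result 2, assume also that $n\delta(a-c)>c\sigma$. For sufficiently small $\mu>0$, the solution of Eq. (22) starting at any of $\mathrm C_1,\mathrm D_1,\mathrm C_2,\mathrm D_2$ satisfies*

$$\liminf_t\langle\ell\rangle_t\ge1-\frac{a-n\delta}{(r-2)c}-O(1/L),\qquad \limsup_t\langle b\rangle_t=O(1/L).$$

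The extra condition is equivalent to $\theta/(\theta+\sigma)>c/a$, and it is automatic if $a\ge c+\sigma$. Suppose that a passage starts with $A\ge cL/a$. Then $aT\ge L$ and $S\le L/(\theta+\sigma)$, so $A'\ge\theta L/(\theta+\sigma)$. For large $L$, the passage estimate applies, and the next passage again starts with $A\ge cL/a$.

For an orbit starting at a vertex, the other four depths at time 1 are $L+O(1)$. From $\mathrm C_j$, the condition on $A$ therefore holds at once. From $\mathrm D_j$, the second half of the passage in Appendix A applies with $S=L/(\theta+\sigma)$. It leads to the box of $\mathrm C_i$ with $A\ge\theta L/(\theta+\sigma)-O(1)\ge cL/a$.

Thus the passages continue forever, each lasts $O(L)$, and $T_k\ge L/a$. By Eq. (23), $(\theta+\sigma)S_{k+1}\le cS_k+\eta T_{k+1}+O(1)$. Summing gives

$$\sum_{l\le k}S_l\le\rho_0\sum_{l\le k}T_l+O(k)+O(L).$$

Each passage contributes $T_k+O(1)$ to the integral of $\ell$ and $O(1)$ to that of $b$. Letting $k\to\infty$ proves Result 3.

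## 4 Discussion

We have found the critical budget for full cooperation over all anonymous incentive policies. With one venture, neither of the thresholds in [4] can be lowered. Additional ventures do not lower the penalty threshold $c/n$, but sufficiently many reduce the reward threshold to $\min\{c,a/n\}$. If $a<c$ and $K\ge1+c/a$, rewards need a smaller budget than penalties, which reverses the ranking in [3,4].

The terms in Eq. (5) correspond to two ways of sustaining cooperation. An institution that keeps the population in one venture must cover the temptation $c'$. An institution that rotates the population lets each type of defector earn $a+c'$ for only a fraction $1/K$ of the time. It must raise the cooperators' payoff to $g$, which costs $g-a$ per player. It must also pay about $g$ to cooperators waiting in the unused ventures. These players are rare, so the fund of an entire sample can be spent on one of them, and a budget just above $g/n$ suffices. The same concentration on a rare player explains the factor $1/n$ for penalties.

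The effect is already large for the parameters used in [4]: $n=5$, $r=3$, $c=1$, and $\sigma=0.5$. A second venture lowers the reward threshold from $1$ to $0.3$. At $\delta=0.25$, the reward scheme of [4] leads every interior orbit to non-participation. With two ventures and the same budget, Result 2 gives $\rho_*=1-2/\sqrt7$, and hence a long-run level of cooperation above $0.80$ with vanishing average outlay. No symmetric Nash equilibrium of any reward rule comes close. In such an equilibrium, every cooperator present must receive an expected reward of at least $c\,p(w_j)$, so $\ell\le b/c\le0.25$.

Our analysis has several limits. It does not settle the boundary case $\delta=\delta_K$ or find the least budget for a prescribed level of cooperation below one, and the gap $\varepsilon$ in Result 1 depends on $n$. We do not claim that the cycle under the fixed rule attracts all initial states. Finally, players change ventures only through imitation or mutation. A strategy that defects in whichever venture is currently most popular is outside the model, and rotation would offer no protection against it.

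## Appendix A

We prove the passage estimate. Because payoffs are bounded, there is a constant $M$ with $\mu-M\xi_s\le\dot\xi_s\le\mu+M\xi_s$. For $\mu>0$, every frequency is therefore at least a constant times $\mu$ from time 1 onward, and a strategy that is initially absent has depth $L+O(1)$ at time 1. In particular, all depths change at bounded speed. The last statement also holds for interior orbits with $\mu=0$.

First, consider a stay in the box of a vertex $v$ of the cycle. For $s\ne v$, write $\dot\xi_s=\varphi_s\xi_s+\mu$, and let $\lambda_s\ne0$ be the growth rate in the table of Sect. 3.5. Choose $\varepsilon_1$ and then $\mu$ so small that, in the box, $\varphi_s$ has the sign of $\lambda_s$, $|\varphi_s|\ge|\lambda_s|/2$, and $\mu<\varepsilon_1|\lambda_s|/2$. Only a strategy with $\lambda_s>0$ can then cause an exit. Every box has such a strategy, so for $\mu>0$ a stay lasts $O(L)$.

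For a stay during $[0,t]$, integration gives

$$\frac{|\lambda_s|}2\int_0^t\xi_s\le\varepsilon_1+\mu t=O(1),\qquad\text{and hence}\qquad\int_0^t(1-\xi_v)=O(1). \tag{25}$$

Since $\varphi_s-\lambda_s=O(1-\xi_v)+O(\mu)$, the integral of $|\varphi_s-\lambda_s|$ is also $O(1)$. By variation of constants, $\xi_s(t)$ is within constant factors of $\xi_s(0)e^{\lambda_st}+\mu\int_0^te^{\lambda_st'}dt'$. Combining this with the lower bound on frequencies, we obtain for the depth $d_s$

$$d_s(t)=\min\{L,\ d_s(0)-\lambda_st\}+O(1). \tag{26}$$

Next, we follow the first half of a passage. Only $\mathrm D_j$ has a positive growth rate at $\mathrm C_j$. By Eq. (26), the orbit reaches $y_j=\varepsilon_1$ after time $T+O(1)$. At that moment, $\mathrm C_i$ has depth $\min\{L,B+\eta T\}+O(1)$. The strategies $\mathrm D_i$ and $\mathrm N$ have depths at least $\min\{L,aT\}-O(1)$, with equality up to $O(1)$ for $\mathrm D_i$ if its initial depth was $O(1)$. These three frequencies are arbitrarily small when $T$ and $L$ are large enough.

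For $\mu=0$, the orbit on the $\mathrm C_j\mathrm D_j$-edge moves from $y_j=\varepsilon_1$ to $x_j=\varepsilon_1/2$ in a fixed time. By continuous dependence on the state and on $\mu$, the actual orbit is then in the box of $\mathrm D_j$, with $x_j\ge\varepsilon_1/4$. All depths change by $O(1)$ in transit.

In the second half, $\mathrm C_i$ starts at depth $(\theta+\sigma)S+O(1)$. By Eq. (26), the stay in the box of $\mathrm D_j$ lasts at most $S+O(1)$. Throughout this stay, $\mathrm D_i$ and $\mathrm N$ have depths at least $A'-O(1)$. For large $A'$, the exit must therefore occur at $x_i=\varepsilon_1$, after time $S+O(1)$. Since $cS<L$, the depth of $\mathrm C_j$ is then $cS+O(1)$, which is large when $T$ and $L$ are large.

As before, the orbit follows the $\mathrm D_j\mathrm C_i$-edge for a fixed time and arrives in the box of $\mathrm C_i$ with $y_j\ge\varepsilon_1/4$. We end the passage there. Equation (26) gives the stated depths. The bound on $y_j$ supplies the initial depth $O(1)$ needed for equality in the next passage.

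Finally, $b=0$ at all four vertices, whereas $\ell=1$ at $\mathrm C_1,\mathrm C_2$ and $\ell=0$ at $\mathrm D_1,\mathrm D_2$. Both functions are Lipschitz. Equation (25) and the bounded transit times therefore give the two integral estimates.
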